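# Scarcity Prices with Surplus Water: A Zero-One Law for Hydro Duopoly with Unlimited Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the price of water in the infinite-horizon bidding game of Garcia, Campos-Nañez and Reitzes, with two generators, unit demand and Markov weather. The results concern Markov Perfect Equilibria (MPE) in which bids are set by indifference prices, which may be negative. Suppose that storage is unlimited, the weather is irreducible, total mean inflow exceeds demand, and neither firm's mean inflow equals demand. If each firm's mean inflow exceeds demand, the price tends to zero. Otherwise, for discount factors $\beta$ close to one, the long-run average price is within $O(1-\beta)$ of the price cap. Both conclusions hold with probability one in every such equilibrium.

Against a zero-cost thermal rival, a reservoir of any size yields a unique equilibrium of this kind, and indifference-price learning converges to it. For two large, equal reservoirs with common Bernoulli rain in surplus, we construct an equilibrium whose blackout frequency is of the order of the square root of that under fullest-first dispatch. For two reservoirs of size two and general Markov weather, approximating an equilibrium is PPAD-hard.

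Subject Classification: Games: Stochastic, Bidding; Natural Resources: Energy, Water Resources; Economics: Market Power.

## 1 Introduction

In static models of electricity auctions, market power arises when a generator is *pivotal*, meaning that its rivals lack the capacity to meet demand (see von der Fehr and Harbord (1993)). This test says little about a hydroelectric system, where turbines are plentiful and water is the limiting input. The cost of generating is then the value of keeping the water. Under bid-based dispatch, that value depends on how everyone will bid in the future.

Garcia, Reitzes and Stacchetti (2001) modeled this interaction as a dynamic Bertrand game and solved small examples. Garcia, Campos-Nañez and Reitzes (2005), hereafter GCR, described equilibria as fixed points of a map of "indifference" prices. They also studied a learning procedure under the assumption that this map is monotone. A fixed-point description leaves open the questions that motivate the model. How high are prices? Does competition keep the reservoirs full? When can the value of water be learned or computed?

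This paper addresses these questions for two generators and unit demand. Call a firm *energy-pivotal* if its rival's mean inflow is below demand. Our main result, Theorem 2, assumes unlimited storage, irreducible weather, a surplus of water overall, and mean inflows different from demand. If neither firm is energy-pivotal, the price tends to zero. If either is, and the firms are sufficiently patient, then *the long-run average price is close to the cap in every indifference-price equilibrium*. One firm keeps its reservoir nearly empty while the other accumulates water without bound. A planner operating the same system would assign water a value tending to zero.

The proof rests on a pricing rule. When one firm has a large stock, the price is close to the planner's value of water *in the system with that firm removed*. The rule is exact when that firm is a zero-cost thermal generator, whatever the size of the other reservoir. In that case learning converges from every initial condition, although monotonicity can fail. With two finite reservoirs, spillage creates new effects. We give an example in which competition wastes about half of the storage, and we show that computing water values is PPAD-hard.

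The closest earlier results concern stocks that are never replenished. Dudey (1992) and Martínez-de-Albéniz and Talluri (2011) solve finite-horizon games by backward induction. The insight that a large seller lets a small one sell out first is theirs. Betancourt, Hortaçsu, Öry and Williams (2024) study this force with differentiated products. Our Lemma 1 adapts the declining-price property that Gale and Stegeman (2001) proved for two-buyer sequential auctions. With random replenishment there is no last period, and the smaller firm can become the larger one. The main difficulty is to exclude equilibria in which both reservoirs grow forever.

Other dynamic hydro models use quantity competition (Crampes and Moreaux (2001), Robles (2016)) or plants in cascade (Moita and Monte (2020)). Hardness for general stochastic games is known (see Daskalakis, Golowich and Zhang (2023)), but there rewards and controlled transitions can be designed freely. Here only the weather can be designed.

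Section 2 gives an example and Section 3 the model. Section 4 derives the pricing rule, the zero-one law and the result on blackouts. Section 5 treats learning and computation.

## 2 Illustrative Example

Two generators compete for one unit of demand per period. The price cap is 1, the discount factor is $\beta\in(0,1)$, and we write $\varepsilon=1-\beta$ throughout. If it never rains, backward induction gives a discounted version of Dudey's solution.

| Levels | Price | Value of first firm | Value of second firm |
|---|---|---|---|
| $(1,1)$ | $\beta$ | $\beta$ | $\beta$ |
| $(1,2)$ | $\beta$ | $\beta$ | $\beta+\beta^2$ |
| $(2,2)$ | $\beta^3$ | $\beta^2+\beta^3$ | $\beta^2+\beta^3$ |
| $(2,3)$ | $\beta^2$ | $2\beta^2$ | $\beta^2+\beta^3+\beta^4$ |

At $(3,3)$ the indifference price is $\beta^3(\beta+\beta^2-1)$, which is negative for $\beta=1/2$. A firm may thus pay to become the smaller one. For this reason, unlike GCR, we allow negative bids.

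Now let one unit of rain fall with probability $q$ in each period, and suppose that the second firm's stock is inexhaustible. If that firm waits, the first firm runs dry at a random date $\tau$. Starting from $x$ units,
$$E\beta^\tau=z^x,\qquad z=\frac{\beta(1-q)}{1-\beta q}.$$
By selling today, the second firm leaves its rival one more unit and loses the monopoly sale at date $\tau$. Its indifference price is therefore $z^x$. If the first firm sells at that price, its level settles in $\{0,1\}$. For $q=2/3$ and $\beta=0.999$, the price then stays above $0.997$ forever.

We shall see that two patient firms with finite initial stocks, unlimited storage and $1/2<q<1$ must end up in essentially this situation.

## 3 A General Formulation

The firms are $i=1,2$, and $j$ denotes the rival of $i$. Demand is one unit per period. Each firm can turn one unit of water into one unit of power at no cost. The state is $s=(\omega,x_1,x_2)$, where the weather $\omega$ lies in a finite set and the integer $x_i\ge 0$ is at most the capacity $K_i\le\infty$.

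After the sale, the next weather and the non-negative integer inflows $(\xi_1,\xi_2)$ are drawn from a finitely supported law that depends only on $\omega$. Water above capacity is spilled. We write $\Xi_i(t)$ for the cumulative inflow over $t$ periods.

A state is *contested* if both firms have water. If only one has water, it sells at price 1. If neither has, there is a *blackout*. Let $\chi_i$ be the indicator of $x_i\ge1$.

Firm $i$ has *priority* if it sells whenever it can, with $j$ selling otherwise if possible. Let $T_if(s)$ be $\beta$ times the expected value of $f$ at the next state when $i$ has priority. At uncontested states, $T_1f=T_2f$.

### 3.1 Quotes and Indifference Prices

A *quote* $\pi_i$ is a bounded real function on the contested states. The firm with the lower quote sells and is paid the higher quote. This is the undercutting of GCR as the undercut tends to zero. Ties may be broken by any state-dependent rule.

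Against $\pi_j$, the optimal value of firm $i$ is the bounded solution of
$$V_i=\max\{\pi_j+T_iV_i,\ T_jV_i\}\ \text{ at contested states},\qquad V_i=\chi_i+T_iV_i\ \text{ elsewhere}.\tag{1}$$
Firm $i$ can always stay *passive*, that is, give priority to $j$. Hence $V_i\ge0$. Its *indifference price* is
$$p_i=p_i[\pi_j]=T_jV_i-T_iV_i .$$
Put $P_i=\max\{\pi_j,p_i\}$ at contested states and $P_i=1$ elsewhere. Then, at all states,
$$V_i=\chi_iP_i+T_iV_i,\qquad V_i\ge T_jV_i.\tag{2}$$

### 3.2 Markov Perfect Equilibrium (MPE)

An *equilibrium* is a pair of quotes with $\pi_i=p_i[\pi_j]$ for both firms. Then $P_1=P_2=:P$ is the price. By (1), it is an MPE for both firms to bid $P$, with the sale awarded to the firm with the lower indifference price.

These are the equilibria described in Theorem 1 of GCR, extended to negative bids. We do not consider equilibria in which the loser bids below its indifference price, or in which a price floor binds.

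### 3.3 Stand-Alone Water Values

We shall work under one or the other of the following assumptions.

**Assumption 1 (Unlimited Storage):** $K_1=K_2=\infty$.

**Assumption 2 (Thermal Rival):** *Firm 2 can always produce ($x_2\equiv\infty$), and $K_1$ is arbitrary.*

Let $T_i^\circ=T_i$ under Assumption 1. Under Assumption 2, let $T_i^\circ$ be $T_i$ with the expectation restricted to the event $x_1+\xi_1\le K_1$.

The *stand-alone* path of reservoir $i$ is its path when $i$ has priority. Let $\tau_i$ be the first $t\ge0$ with $x_i+\Xi_i(t)-t=0$, and define
$$w_i(s)=E\big[\beta^{\tau_i};\ x_i+\Xi_i(t)-t<K_i\text{ for }1\le t\le\tau_i\big].$$
Along the stand-alone path, let $A_i$ be the expected discounted number of empty periods, and $G_i$ the expected discounted sum of $w_i$. For a thermal firm, set $w_2=A_2=G_2=0$. At contested states,
$$T_i^\circ w_i=w_i,\qquad T_j^\circ w_i\le\beta w_i,\qquad A_i=T_iA_i=w_i+T_jA_i.\tag{3}$$
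The first relation is the Markov property. The second holds because an extra unit delays $\tau_i$ by at least one period and can only shrink the event defining $w_i$. The third holds because an extra unit prevents exactly one empty period, at date $\tau_i$, unless it is spilled first.

Thus $w_i$ is the value of water to a planner who has only reservoir $i$ and pays 1 for each shortage.

## 4 Characterization of *MPE*

### 4.1 A Hotelling Inequality

**Lemma 1:** *Under Assumption 1 or 2, for any quote $\pi_j$, we have $p_i\le T_j^\circ P_i$ at every contested state.*

**Proof:** Let $s^i$ and $s^j$ be the next states after a sale by $i$ and by $j$, under the same draw of weather and inflows. Then $p_i=\beta E[V_i(s^j)-V_i(s^i)]$. Firm $i$ has water at $s^j$, and firm $j$ has water at $s^i$. By (2),
$$V_i(s^j)-V_i(s^i)\le P_i(s^j)+T_iV_i(s^j)-T_jV_i(s^i).$$
If nothing was spilled, a sale by $i$ at $s^j$ and a sale by $j$ at $s^i$ leave the same levels, so the last two terms cancel. Under Assumption 2, if $x_1+\xi_1>K_1$ then $s^i=s^j$ and the left side is zero. ■

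In equilibrium the price is the loser's indifference price. Under Assumption 1 it follows that
$$P\le T_iP\quad\text{at every contested state where firm } i \text{ sells}.\tag{4}$$
The discounted price is therefore a submartingale until a reservoir is empty. This is a one-sided form of the rule of Hotelling (1931).

### 4.2 The Price of Water

Lemma 1 bounds prices, and hence profits, from above. Passive play bounds profits from below. The two bounds nearly coincide for a firm with a large stock. Write $w=w_1+w_2$.

**Lemma 2:** *Under Assumption 1 or 2, let $\pi_j\le w+\eta$ for a constant $\eta\ge0$. Then $V_i\le A_j+G_i+\eta/\varepsilon$, and at contested states*
$$w_j-G_i-\eta/\varepsilon\ \le\ p_i\ \le\ w_j+\beta w_i+\beta\eta .$$

**Proof:** Let $\eta'=\max\{\eta,\sup(p_i-w)\}$. Since $w\ge1$ at uncontested states, $P_i\le w+\eta'$ everywhere. Lemma 1 and (3) give $p_i\le w_j+\beta w_i+\beta\eta'$. Hence $\eta'\le\max\{\eta,\beta\eta'\}$, so $\eta'=\eta$. This proves the upper bound on $p_i$.

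At every state we have
$$A_j\ge\chi_iw_j+T_iA_j,\qquad G_i-A_i=\chi_iw_i+T_i(G_i-A_i).$$
The first relation is (3) at contested states. At the others it follows from $A_j=(1-\chi_j)+T_jA_j$. Comparing with (2) and using $P_i\le w+\eta$, we obtain
$$V_i\le A_j+G_i-A_i+\eta/\varepsilon .$$

Passive play gives $V_i\ge A_j-B$, where $B$ is the expected discounted number of blackouts. Under Assumption 2, $B=0$. Under Assumption 1, the total stock does not depend on who sells. In both cases $B\le A_i$ and $T_1B=T_2B$. Therefore
$$p_i\ge (T_jA_j-T_iA_j)-T_i(B+G_i-A_i)-\eta/\varepsilon\ \ge\ w_j-G_i-\eta/\varepsilon ,$$
where we used (3) and $T_iG_i\le G_i$. ■

**Theorem 1:** *Under Assumption 1 or 2, an equilibrium exists. Every equilibrium has $P\le1$ and satisfies, at contested states,*
$$w_j-G_i\ \le\ \pi_i\ \le\ w_j+\beta w_i.\tag{5}$$
*Under Assumption 2 the equilibrium is unique, and $P=w_1$.*

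**Proof:** If $\pi_j\le1$, then $0\le V_i\le1/\varepsilon$, so $p_i\ge-1/\varepsilon$. Lemma 1 gives $\sup p_i\le\beta\max\{1,\sup p_i\}$, so $p_i\le\beta$. The indifference-price map thus preserves the set of quotes with values in $[-1/\varepsilon,1]$, which is convex and compact in the product topology. The map is continuous, because $V_i(s)$ is a uniform limit of finite-horizon values that each depend continuously on finitely many coordinates. The Schauder-Tychonoff theorem gives a fixed point.

In any equilibrium, Lemma 1 gives $P\le\beta$ at contested states in the same way. By Lemma 2, the number $\eta=\max_i\sup(\pi_i-w)^+$ satisfies $\eta\le\beta\eta$. Hence $\eta=0$, and (5) follows.

Under Assumption 2, (5) gives $\pi_2=w_1$ and $\pi_1\le\beta w_1$. Then $P=w_1$, and $\pi_1=p_1[w_1]$ is determined. ■

Under Assumption 1, define the region
$$\Gamma_i=\{s:\ G_j(s)<\varepsilon\, w_i(s)/2\}.$$
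Since $w_j\le G_j$, (5) gives $\pi_i<(1-\varepsilon/2)w_i<\pi_j$ at its contested states. So in every equilibrium,
$$\text{on }\Gamma_i,\text{ firm } i\text{ sells whenever it has water, and } P\ge\beta w_i.\tag{6}$$

### 4.3 The Zero-One Law

Assumption 1 is in force in this subsection, together with the following.

**Assumption 3 (Surplus Water):** *The weather is irreducible, and the long-run mean inflows satisfy $\mu_1+\mu_2>1$ and $\mu_1,\mu_2\ne1$.*

Along the stand-alone path, $\beta^tw_i$ is a martingale until $\tau_i$. Hence
$$A_i\le w_i/\varepsilon,\qquad w_i\le G_i\le E\big[(\tau_i+1/\varepsilon)\beta^{\tau_i}\big],\tag{7}$$
and the function $t\mapsto(t+1/\varepsilon)\beta^t$ is decreasing.

Up to a bounded term, $\Xi_i(t)-\mu_it$ is a martingale with bounded increments. Azuma's inequality gives, for any initial weather,
$$\Pr\Big\{\max_{t\le n}|\Xi_i(t)-\mu_it|>a\Big\}\le C_0e^{-c_0a^2/n}.\tag{8}$$
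We record three consequences. Constants with a numerical subscript depend only on the inflow process.

**(F1)** If $\mu_i>1$, summing (8) over dates and using (7) gives $G_i\le\Pr\{\tau_i<\infty\}/\varepsilon\le C_1e^{-c_1x_i}/\varepsilon$.

**(F2)** If $\mu_i<1$, then $E\tau_i\le C_1(x_i+1)$, so $w_i\ge\beta^{C_1(x_i+1)}$ by Jensen's inequality. The stand-alone level is a stable queue. It eventually coincides with a stationary ergodic process (Loynes (1962)), whose mean is finite by (8). Thus, almost surely and from any starting date and level, it is $o(t)$ and has long-run average at most $C_1$. By conservation of water, it is zero in a fraction $\nu_i=1-\mu_i$ of the periods.

**(F3)** If $\mu_i<1$, put $\lambda=-\log\beta$. There is $\theta_i\in[\lambda,\lambda/\nu_i]$ such that $m_i=e^{-\theta_ix_i}$ satisfies
$$c\,m_i\le w_i\le Cm_i,\qquad G_i\le C(x_i+1)m_i.$$
Here and below, $c$ and $C$ are positive constants that may depend on $\beta$, but not on the state or the equilibrium.

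To prove (F3), let $\Lambda(\theta)$ be the logarithm of the Perron root of the matrix with entries $E[e^{\theta(1-\xi_i)};\omega'\mid\omega]$. It is continuous, and $\nu_i\theta\le\Lambda(\theta)\le\theta$ for $\theta\ge0$. Choose $\theta_i$ with $\Lambda(\theta_i)=\lambda$, and let $u>0$ be the Perron eigenvector. On the stand-alone path, $\beta^tu(\omega_t)m_i$ is a bounded martingale until $\tau_i$. Optional stopping gives the bounds on $w_i$. Splitting the expectation in (7) at $\tau_i=\theta_ix_i/\lambda$ gives the bound on $G_i$.

The next two lemmas treat the difficult case $\mu_1,\mu_2<1$. Put
$$N=x_1+x_2,\qquad \Delta=\theta_2x_2-\theta_1x_1,\qquad m=m_1+m_2 .$$
Call a state *lopsided* if $|\Delta|\ge3\log N$.

**Lemma 3:** *Let $\mu_1,\mu_2<1$. From a lopsided state with $N$ sufficiently large, the equilibrium path stays forever in one of the regions $\Gamma_i$ with probability at least $1/2$.*

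**Proof:** Say $\Delta\ge3\log N$. By (F3), $\Gamma_1$ contains every state with $\Delta\ge\log(N+1)+C$. Let $X(t)$ be the stand-alone level of reservoir 1 started from zero, and let $J$ bound the total inflow per period. Define
$$Y=\inf_{t\ge0}\big\{\theta_2(\Xi_1(t)+\Xi_2(t)-t)-(\theta_1+\theta_2)X(t)-\log(1+Jt)\big\}.$$
By Assumption 3 and (F2), $Y$ is almost surely finite. Its law depends only on the initial weather.

As long as firm 1 has had priority, $x_1(t)\le x_1+X(t)$. Also $\Xi_1(t)+\Xi_2(t)-t\le N_t-N\le Jt$. Since $\Delta=\theta_2N-(\theta_1+\theta_2)x_1$, it follows that
$$\Delta_t-\log(N_t+1)\ \ge\ 3\log N-\log(N+1)+Y .$$
For large $N$, the right side exceeds $C$ with probability at least $1/2$. On that event, (6) and induction on $t$ keep the path in $\Gamma_1$. ■

**Lemma 4:** *Let $\mu_1,\mu_2<1$ and let $\beta$ be sufficiently close to 1. From any state with $N$ sufficiently large, the equilibrium path visits a lopsided state within $L=\lceil5\log N/\lambda\rceil$ periods with probability at least $N^{-1/2}$.*

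**Proof:** We may assume that the initial state $s$ is not lopsided, so that $x_1,x_2\ge cN$. By symmetry, assume $m_1(s)\ge m_2(s)$. Let $\sigma$ be the first lopsided date, or $L$ if that is earlier. We bound
$$\Phi=E\big[\beta^\sigma m(s_\sigma)\big]$$
from below using incentives, and from above using the law of the inflows.

*Lower bound.* Fix $n=\lfloor x_1/2\rfloor$ and define
$$W=V_1+V_2,\qquad U=\sum_{k<n}T_1^kV_2 .$$
Every state visited up to date $L$ has first level above $n$, second level positive, and total stock at most $2N$. At such states $T_2T_1^k=T_1^kT_2$ for $k<n$. By (2), $V_2-T_2V_2=P=V_1-T_1V_1$ at contested states. Hence
$$U-T_1U=V_2-T_1^nV_2\le W,\qquad U-T_2U=\sum_{k<n}T_1^kP=V_1-T_1^nV_1\le W .$$
One of these inequalities applies whichever firm sells. Along the equilibrium path, therefore,
$$U(s)\le\sum_{t<L}E\big[\beta^tW(s_t);\,t<\sigma\big]+E\big[\beta^\sigma U(s_\sigma)\big].\tag{9}$$

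From a contested state, a passive firm 2 makes a monopoly sale at date $\tau_1$, so $V_2\ge w_1$. Since $T_1^kw_1=w_1$, we get $U(s)\ge nw_1(s)\ge cNm(s)$.

Next, Lemma 2, Theorem 1, (7) and (F3) give
$$P\le Cm,\qquad V_i\le w_j/\varepsilon+C(x_i+1)m_i .$$
Thus $W\le CNm$ at the visited states. The same bound holds for $U$. Indeed, $x_2$ does not fall while firm 1 sells, so $T_1^k[(x_2+1)m_2]\le C\beta^k(x_2+1)m_2$.

By (4) and optional stopping, $E[\beta^tP(s_t);\,t<\sigma]\le C\Phi$ for each $t$. Moreover, $W(s_t)$ is the expected discounted value of the prices paid from $t$ until $\sigma$, plus that of $W(s_\sigma)$. So each term of the sum in (9) is at most $C(L+N)\Phi$. Altogether $cNm(s)\le CLN\Phi$, that is,
$$\Phi\ge c\,m(s)/L.\tag{10}$$

*Upper bound.* Let $\nu=\min\{\nu_1,\nu_2\}$ and $a=\nu\log N/(4\lambda)$. Call the inflows *regular* if $|\Xi_i(t)-\mu_it|\le a$ for both $i$ and all $t\le L$. For large $N$ we have $L\le6\log N/\lambda$. By (8), irregular inflows then have probability at most $2C_0N^{-c_0\nu^2/(96\lambda)}$.

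Levels fall by at most one per period, so $m(s_\sigma)\le N^{6/\nu}m(s)$ always. Take $\beta$ so close to 1 that $c_0\nu^2/(96\lambda)\ge1+6/\nu$. Then irregular inflows contribute at most $Cm(s)/N$ to $\Phi$.

With regular inflows, $x_i(t)\ge x_i-\nu_it-a$. Since $\theta_i\nu_i\le\lambda$, this gives $\beta^\sigma m(s_\sigma)\le N^{1/4}m(s)$.

Suppose in addition that no lopsided state is visited by date $L$. Put $\theta_0=\theta_1\theta_2/(\theta_1+\theta_2)$. At any state, $\theta_0N$ is a convex combination of $\theta_1x_1$ and $\theta_2x_2$, so
$$e^{-\theta_0N}\le m\le2e^{|\Delta|}e^{-\theta_0N}.$$
Using $N-2a\le N_L\le2N$ and $2\theta_0\le\lambda/\nu$, we obtain
$$\beta^Lm(s_L)\le N^{-5}\cdot2(2N)^3N^{1/4}\,m(s)\le Cm(s)/N .$$

Combining the three cases,
$$\Phi/m(s)\le N^{1/4}\Pr\{\text{a lopsided state is visited by date }L\}+C/N .$$
Since $L=O(\log N)$, comparison with (10) proves the lemma. ■

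**Theorem 2:** *(Zero-One Law) Under Assumptions 1 and 3, there are constants $\beta_0<1$ and $C_2$, depending only on the inflow process, such that the following hold with probability 1, in every equilibrium and from every initial state.*

*(a) $P(s_t)-\max\{w_1(s_t),w_2(s_t)\}\to0$.*

*(b) If $\mu_1,\mu_2>1$, then $P(s_t)\to0$.*

*(c) If $\min\{\mu_1,\mu_2\}<1$ and $\beta\ge\beta_0$, then from some date on, one firm $i$ with $\mu_i<1$ sells whenever it has water. Its reservoir is empty in a fraction $1-\mu_i$ of the periods, and*
$$\liminf_{n\to\infty}\frac1n\sum_{t<n}P(s_t)\ \ge\ 1-C_2(1-\beta).$$

**Proof:** The total stock $N_t$ tends to infinity almost surely. At each date, let $j$ be the fuller reservoir. By (7) and $\tau_j\ge x_j$, we have $w_j\le G_j\to0$. By (5), $w_i-G_j\le P\le w_i+w_j$, and this also holds when $x_i=0$. This proves (a). If $\mu_1,\mu_2>1$, both levels tend to infinity under any dispatch, so (b) follows from (a).

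Call a path *trapped* if it eventually stays in a region $\Gamma_i$ with $\mu_i<1$. On a trapped path, (6) shows that reservoir $i$ eventually follows a stand-alone path. Moreover,
$$P\ge\beta w_i\ge1-\varepsilon\big(1+C_1(x_i+1)\big).$$
The conclusions of (c) then follow from (F2). It remains to prove that the path is almost surely trapped.

Suppose first that $\mu_i<1<\mu_j$. Under any dispatch, $x_i(t)\le x_i+Jt$, and eventually $x_j(t)\ge(\mu_j-1)t/2$. By (F1) and (F2), $G_j/w_i\to0$ as soon as $\lambda C_1J<c_1(\mu_j-1)/2$. So the path is trapped when $\beta$ is close to 1.

Suppose now that $\mu_1,\mu_2<1$. Apply Lemma 4 at the dates $t_k=\lceil k^{3/2}\rceil$. The stock at $t_k$ is $O(k^{3/2})$, so for large $k$ the window of length $L$ ends before $t_{k+1}$. Once the stock is large, the conditional probability of a lopsided state in that window is at least $ck^{-3/4}$. These bounds have an infinite sum. By the conditional Borel-Cantelli lemma, lopsided states occur infinitely often.

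By Lemma 3, the conditional probability of being trapped is then at least $1/2$ at infinitely many dates. By Lévy's zero-one law, this conditional probability converges to the indicator of being trapped. The indicator is therefore 1 almost surely. ■

### 4.4 Finite Reservoirs and Blackouts

When storage is finite, draining one reservoir while the other overflows also costs reliability. Consider the example in Section 2 of GCR with general capacities $K_1=K_2=K$. In each period both firms receive one unit with probability $q$, and otherwise neither receives any. Put $\rho=(1-q)/q$ and
$$f(k)=\frac{(1-q)(1-\rho)\rho^k}{1-\rho^{k+1}} .$$

**Theorem 3:** *Let $1/2<q<1$. There is $C(q)$ such that, for every $\beta$ and every $K\ge C(q)\log(2/\varepsilon)$, this game has a symmetric equilibrium in which the emptier reservoir sells at every contested state with unequal levels. Its long-run blackout frequency is $f(K)$. Dispatching the fuller reservoir gives $f(2K-1)$.*

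**Proof:** *Blackout frequencies.* Under emptiest-first dispatch, the levels just after the sale are eventually $(0,k)$, up to order. The level $k$ is then a random walk on $\{0,\dots,K\}$ that rises with probability $q$ and otherwise falls, and is held at the endpoints. A blackout occurs when $k=0$ and no rain follows, which has stationary probability $f(K)$. Under fullest-first dispatch, the levels eventually differ by at most one. Their total after the sale is the same walk on $\{0,\dots,2K-1\}$.

*The candidate.* Consider states $(x,y)$ with $x\le y$, where firm 1 holds $x$. With priority, reservoir 1 never spills. So we use the stand-alone functions for unlimited storage. With $z$ as in Section 2, these are $w_1=z^x$ and
$$A(x)=z^x\,\frac{1-\beta q}{\varepsilon},\qquad S(x):=G_1-A_1=z^x\,\frac{x+\beta^2q(1-q)/\varepsilon}{1-\beta q}.$$
For $x\le K$ we have $S(x)\le Qz^x$, where $Q=(K+1/\varepsilon)/(1-q)$. Since $q>1/2$, we have $\beta^2q(1-q)-(1-\beta q)^2\ge-\varepsilon$, and hence $S(K)-A(K)\ge(K-1)z^K$. By Theorem 1, $S$ is the equilibrium value against a thermal rival, so $T_2S-T_1S\le\beta z^x$ for $1\le x<K$.

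Put $\delta=\rho^{K-1}/\varepsilon$, and choose $C(q)$ so that $K\ge3$ and $\delta(2+Q)<\varepsilon$.

Let $B$ be the expected discounted number of blackouts when firm 1 has priority. Give firm 2 its passive value $V_2=A-B$. For $1\le x<y$, set
$$P=T_1V_2-T_2V_2=z^x-e,\qquad e=T_1B-T_2B,$$
and set $e=0$ at other states. Define $V_1=V_2$ on the diagonal and $V_1=\chi_1P+T_1V_1$ off it. Extend both values to $x>y$ by symmetry, and let each firm quote its indifference price.

On the diagonal the two quotes coincide, and (1) holds. We therefore have an equilibrium of the stated form if
$$R:=P+T_1V_1-T_2V_1>0\qquad\text{for }1\le x<y .$$

*A coupling.* From such a state, compare a sale by firm 1 with a sale by firm 2. Afterwards give firm 1 priority and use the same rain in both copies. Let $\tau$ be the first date at which reservoir 1 is empty in the first copy, so $E\beta^\tau=z^x$. Up to that date, neither copy has a blackout or visits $(0,1)$.

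After the sale at $\tau$, either the copies coincide, or they are at $(0,K-1)$ and $(0,K)$. In the latter case they merge when the lower walk reaches $K$. It reaches 0 first with probability at most $\rho^{K-1}$. Hence
$$0\le e\le\delta z^x .$$
Likewise, if $\sigma$ is the date of the first visit to $(0,1)$, the values of $E\beta^\sigma$ in the two copies differ by at most $\varepsilon\delta z^x$. Also $0\le P\le1$ off the diagonal, so $\kappa=V_1(0,1)-S(0)$ satisfies $|\kappa|\le1/\varepsilon$.

Let $\hat V$ equal $V_1$ off the diagonal and solve $\hat V=z^x+T_1\hat V$ at the states $(x,x)$ with $x\ge1$. With priority to firm 1, a path off the diagonal can reach it only through $(0,1)$. Therefore
$$\hat V=S-E\sum_{t<\sigma}\beta^te(s_t)+\kappa E\beta^\sigma .\tag{11}$$
The expected sum in (11) lies between 0 and $\delta S$. For $1\le x<y$, the coupling now gives
$$\hat R:=P+T_1\hat V-T_2\hat V\ \ge\ z^x\big(\varepsilon-\delta(2+Q)\big)>0 .$$

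*The diagonal.* Let $d(x)=\hat V(x,x)-V_2(x,x)$ for $1\le x\le K$. Then $R=\hat R$ when $y\ge x+2$, while
$$R(x,x+1)=\hat R(x,x+1)+\beta E\,d(x+\xi).$$
It suffices to prove $d\ge0$.

From $(K,K)$ we have $E\beta^\sigma\le\delta z^K$. This is because reservoir 1 must first run dry, and each subsequent visit of the walk to $K-1$ leads to 0 before $K$ with probability at most $\rho^{K-1}$. By (11),
$$d(K)\ge z^K(K-1-\delta Q-\delta/\varepsilon)>0 .$$

At $(k,k+1)$ with $k\ge1$, a sale by firm 2 leads to the diagonal. Hence $V_1-V_2=R-P\ge R-z^k$ there. The same bound holds for $k=0$ if we set $R(0,1)=0$. For $x<K$, it follows that
$$d(x)=z^x+T_1(V_1-V_2)(x,x)\ \ge\ \beta E\,R(x-1+\xi,\,x+\xi).$$
Thus $d_*=\min\{0,\min_xd(x)\}$ satisfies $d_*\ge\beta^2d_*$, and $d_*=0$.

Finally, the price on the diagonal is $T_1(V_2-V_1)\le\beta$, so the cap is respected. ■

In this equilibrium, two reservoirs of size $K$ are only as reliable as two centrally dispatched reservoirs of size about $K/2$. We do not claim that the equilibrium is unique.

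## 5 Learning Dynamic Equilibrium

### 5.1 The Learning Algorithm

Starting from arbitrary quotes, each firm moves its quote toward an estimate of its indifference price:
$$\pi_i^{k+1}=(1-\alpha_k)\pi_i^k+\alpha_k\big(p_i[\pi_j^k]+\zeta_i^k\big),\qquad \alpha_k\in[0,1],\quad\sum_k\alpha_k=\infty .\tag{12}$$
This is procedure (L) of GCR, except that undercutting takes place when the market clears and is not part of the update.

The errors $\zeta^k$ are bounded functions of the state. Define their running average by $\bar\zeta^0=0$ and $\bar\zeta^{k+1}=(1-\alpha_k)\bar\zeta^k+\alpha_k\zeta^k$. We say that the errors *average out* if $\|\bar\zeta^k\|_\infty\to0$. On a finite state space this holds almost surely when $\sum_k\alpha_k^2<\infty$ and the errors have conditional mean zero and bounded conditional variance (Tsitsiklis (1994), Lemma 1).

GCR assume that indifference prices increase with the quotes. This can fail even under Assumption 2. With no rain and non-negative quotes, $p_1(2)=\beta[\pi_2(2)-\varepsilon\pi_2(1)]$, which decreases in $\pi_2(1)$. Lemma 2 makes the assumption unnecessary.

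### 5.2 Convergence of the Learning Algorithm

**Theorem 4:** *Suppose that the errors average out. Under Assumption 2, the quotes (12) converge uniformly to the unique equilibrium. Under Assumption 1, they satisfy (5) up to an error that tends to zero uniformly in the state.*

**Proof:** The differences $\bar\pi^k=\pi^k-\bar\zeta^k$ satisfy
$$\bar\pi_i^{k+1}=(1-\alpha_k)\bar\pi_i^k+\alpha_kp_i[\pi_j^k].$$
Let $\eta_k=\max_i\sup(\bar\pi_i^k-w)^+$. By Lemma 2,
$$\eta_{k+1}\le(1-\varepsilon\alpha_k)\eta_k+\alpha_k\beta\|\bar\zeta^k\|_\infty ,$$
so $\eta_k\to0$. By Lemma 2 again, the targets $p_i[\pi_j^k]$ satisfy (5) up to a uniformly vanishing error. So does $\bar\pi_i^k$, since it is an average of $\pi_i^0$ and the past targets in which the weight of each fixed term tends to zero. The same then holds for $\pi_i^k$.

Under Assumption 2 this says that $\pi_2^k\to w_1$ uniformly. By (1), $p_1[\cdot]$ is Lipschitz with constant $2/\varepsilon$. Hence $\pi_1^k\to p_1[w_1]$ uniformly. ■

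### 5.3 Two Small Reservoirs

With two finite reservoirs, spillage makes the order of two sales matter, and the proof of Lemma 1 breaks down. We now show that this obstacle is real. Take the parameters $K_1=K_2=2$ and $\beta=0.999$ from the example of GCR. We consider only states reachable from full reservoirs.

Let $F=(2,2)$, and let $F_i$ be $F$ with one unit removed from reservoir $i$. The weather states are *nodes* of type 1 or 2, together with an absorbing *flood* with inflows $(2,2)$. From a node of type $i$, the weather may move to:

- a node of type $i$, with one unit of inflow to each firm;
- a node of type $j$, with two units to firm $i$ and none to firm $j$;
- the flood.

A node of type $i$ is then entered only with levels $F$ or $F_i$. A move of the first kind leads to $F_i$ exactly when firm $i$ sold at $F_i$. A move of the second kind leads to $F_j$ exactly when firm $j$ sold.

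The *signal* of a node $v$ of type $i$ is
$$(g_v,h_v)=(V_i,V_j)(v,F)-(V_i,V_j)(v,F_i).$$
We also include a *drought* node of each type, which is absorbing and has no inflows. By the table in Section 2, its signal is $(\beta^2+\beta^3-\beta,\ \beta^3-\beta)\approx(0.996,-0.002)$.

For any other node, let $(g,h)$ be $\beta$ times the probability-weighted sum of the signals of its successors of the same type. Define $(g',h')$ likewise for successors of the other type. Put $M=g+h$ and $M'=g'+h'$.

**Lemma 5:** *In equilibrium, the signal of each node other than a drought satisfies*
$$g_v=(M')^+-(M'-M)^+,\qquad h_v=g_v-g.\tag{13}$$
*Conversely, every solution of (13) arises from an equilibrium.*

**Proof:** Measure continuation values relative to entering every successor with levels $F$. A sale by $j$ gives firms $(i,j)$ the values $(-h',-g')$. A sale by $i$ gives $(0,0)$ at $F$ and $(-g,-h)$ at $F_i$. Hence
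$$(p_i,p_j)=(-h',\,g')\ \text{ at }F,\qquad(p_i,p_j)=(g-h',\,g'-h)\ \text{ at }F_i.\tag{14}$$
The two prices are $-h'+(M')^+$ and $g-h'+(M'-M)^+$. Substituting in (2) gives (13).

Conversely, given the signals, the equations (2) at the states $(v,F)$ form a linear contraction, which determines the values there. The equations at $(v,F_i)$ then follow from (13). ■

**Example 1** Arrange eight pairs of nodes in a cycle. Each pair has one node of each type, and both will carry the same signal. A node moves either (I) to the node of its own type in the next pair, or (II) to each node of the next pair with probability $1/2$.

Work backward from the signal $(0,-1)$ using (13). Five steps of kind I give $\beta^5(-5,-1)$. Two steps of kind II give $\beta^6(0,5)/2$ and then $\beta^7(5,5)/4$. One more step of kind I gives $(5\beta^8/4)(0,-1)$.

Scale one step's probabilities by $4/(5\beta^8)<1$ and send the remainder to the flood. The signals are now consistent, and so is any positive multiple of them. By (14), the resulting equilibria have positive prices at some states, although no reservoir can ever begin a period empty. Thus the upper bound in (5) can fail with two finite reservoirs.

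For our last result we use the Pure-Circuit problem. An instance consists of variables, each the output of exactly one gate. One must assign them values in $\{0,1,\perp\}$ subject to the following rules.

- A NOR gate outputs 1 if both its inputs are 0, and outputs 0 if either is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if it lies in $\{0,1\}$.

This problem is PPAD-complete (Deligkas, Fearnley, Hollender and Melissourgos (2022), Theorem 2.1).

**Theorem 5:** *There is a constant $\delta_0>0$ for which the following problem is PPAD-hard. Given a Markov weather process, with $K_1=K_2=2$ and $\beta=0.999$, find quotes with $|\pi_i-p_i[\pi_j]|\le\delta_0$ at all contested states reachable from full reservoirs. This holds even for instances that have an exact equilibrium on those states with all quotes in $[0,1]$.*

**Proof:** Write $[t]=\min\{1,t^+\}$ and fix a small rational $\eta>0$. A drought has $g_v+h_v>0$. For each type, add a *pre-drought* node that moves surely to the drought of its type. By (13), its signal has $g_v=0$ and $h_v<0$. These nodes supply constants of both signs.

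We use two kinds of *gate node*.

- A *positive* node has the drought as its only successor of the same type, with probability chosen so that $M=\eta$. Put $y_v=g_v/\eta$.
- A *negative* node uses the pre-drought instead, with $M=-\eta$. Put $y_v=1+g_v/\eta$.

By (13),
$$y_v=[\pm M'/\eta],\qquad g_v+h_v=\eta(2y_v-\gamma_v),$$
where the sign is that of the node and $\gamma_v\in[1,2]$ is a known constant.

Let $v$ move to gate nodes $u$ of the other type with probabilities $c_u/(2\beta)$, where $c_u\ge0$ and $\sum_uc_u\le3/2$. Let it also move to the drought or pre-drought of the other type, with probability $O(\eta)$, to adjust the constant term. For any rational $|b|\le1$ we can thus impose
$$y_v=\Big[\,b\pm\sum_uc_uy_u\Big].\tag{15}$$
For small $\eta$ these probabilities sum to less than one. The rest goes to the flood.

Suppose the quotes are within $\delta_0$ of the indifference prices. Then the first equation in (2) holds within $\delta_0$ with $P_i$ replaced by $\max\{p_1,p_2\}$. So the drought signal and (13) hold within $O(\delta_0)$, and (15) holds within $O(\delta_0/\eta)$, uniformly over instances. Choose $\delta_0$ so that this last error is at most $0.001$.

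Represent each circuit variable by a gate node of type 1. Read it as 0 if $y\le0.1$, as 1 if $y\ge0.9$, and as $\perp$ otherwise. For a NOR gate with inputs $u$ and $u'$, create a node of type 2 computing $[3/4-(y_u+y_{u'})/2]$. For a PURIFY gate with input $u$, create two such nodes, computing $[y_u+1/4]$ and $[y_u-1/4]$.

Whenever a gate prescribes an output, the corresponding node is on the correct side of $1/2$, at distance at least $0.14$. For any input, at least one of the two PURIFY nodes is at that distance. Follow each of these nodes by three nodes computing $y\mapsto[3y/2-1/4]$, of types 1, 2 and 1. The last represents the output variable. A distance of $0.14$ from $1/2$ grows to more than $0.4$, so the assignment satisfies every gate.

Finally, (15) has an exact solution by Brouwer's theorem, and Lemma 5 turns it into an equilibrium. At each gate node, add probability of order $\eta$ to both the drought and the pre-drought of the other type, in proportions that leave $M'$ unchanged. Since gate signals are $O(\eta)$, this can ensure $g'\ge0\ge h'$. Also $g\ge0\ge h$. By (14), all quotes at gate nodes then lie in $[0,1]$ for small $\eta$. The same holds at the remaining states by (14) and the calculation in Section 2. ■

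## 6 Conclusions

In a hydro duopoly with unit demand, unlimited storage and surplus water, long-run market power is decided by comparing each firm's mean inflow with demand. If both inflows exceed demand, the price falls to zero. If either falls short, patient bidding of indifference prices keeps one reservoir nearly empty and the average price near the cap. We have not treated the borderline case in which a mean inflow equals demand.

With one reservoir and a zero-cost thermal rival, the price is an ordinary planner's water value, and firms can learn it. With two finite reservoirs, competition can waste half of the storage. In that setting no procedure approximates equilibrium quotes to a small fixed accuracy in polynomial time for all weather processes, unless PPAD $=$ P.

Two questions remain open. One is whether the equilibrium of Theorem 3 is unique. The other is whether the zero-one law extends to three or more firms. The declining-price property behind Lemma 1 can fail with three bidders (Narayan, Prebet and Vetta (2019)), so a different argument would be needed.
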